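\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\ol{\overline}
\def\ul{\underline}
\def\wh{\widehat}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\bpi{{\boldsymbol\pi}}
\def\beps{{\boldsymbol\varepsilon}}
\def\SA{\textbf{\texttt{S-ADDOPT}}}

\begin{document}
\title{\huge \SA~revisited: A short convergence proof for\\ stochastic gradient tracking over directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This report gives a short, self-contained proof of the convergence theorems of Qureshi, Xin, Kar, and Khan for~\SA, a decentralized stochastic method for smooth and strongly convex problems over directed graphs. The proof adds two scalar inequalities. The first, a triangle inequality, shows that the network error contracts up to a gradient term and noise. The second, from the three-point identity, shows that the optimality gap decreases by a multiple of the same gradient term. For a constant step-size~$\alpha$, we obtain linear convergence at the rate~$1-\alpha\mu$ to an error ball, where~$\mu$ is the strong convexity constant. Relative to the original theorem, the step-size range gains a factor~$\sqrt\kappa$ and the network-dependent error bound drops a factor~$\kappa$, where~$\kappa$ is the condition number. The same two inequalities give the network-independent~$\mc O(1/k)$ rate for decaying step-sizes.
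\end{abstract}

\section{Introduction}
Suppose that~$n$ nodes wish to minimize the average of their smooth and strongly convex costs, that each node sees only noisy gradients of its own cost, and that messages travel along a directed graph. The nodes can then easily choose column stochastic weights, but in general not doubly stochastic ones. The~\SA~algorithm of Qureshi, Xin, Kar, and Khan~\cite{QXKK} corrects the resulting imbalance with push-sum~\cite{KDG} and handles the differences among the costs with gradient tracking. Their main theorem states that a constant step-size~$\alpha$ gives linear convergence to an error ball whose leading term in~$\alpha$ is that of centralized stochastic gradient descent. Their second theorem treats decaying step-sizes.

Earlier methods for directed graphs include stochastic gradient-push~\cite{NO}, which has no tracking, and ADD-OPT/Push-DIGing~\cite{XXK,NOS}, which uses exact gradients. The analysis in~\cite{QXKK} follows the linear-system approach of~\cite{PN,XSKK}. It derives three coupled recursions, with fifteen auxiliary constants and a perturbation caused by the push-sum transient. It then tests stability through a determinant, inverts a matrix to find the error ball, and studies the characteristic polynomial to find the rate. We know of no other proof of these theorems. For doubly stochastic weights, sharper analyses appear in~\cite{KLS,AY}, and the simplest that we know is the one-step Lyapunov argument of Alghunaim~\cite{Alg}, which is the work closest to ours. For column stochastic weights, see also~\cite{SSPY} on deterministic accelerated methods, where the push-sum transient is given its own Lyapunov function, and~\cite{LHXY} on non-convex problems.

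In this report, we choose the error quantities so that the network error is driven by exactly the term that convexity removes from the optimality gap. The individual devices are known. Subtracting the current gradient from the tracker is done in~\cite{Han,Alg}, and~\cite{Alg} also shifts by the gradients at the optimum and uses a Lyapunov function of the same form as ours. Disagreement is measured against the current push-sum weights in~\cite{LHXY}. Weighted sums of consensus errors replace a spectral radius computation in~\cite{LL,SSPY}. The three-point identity is from~\cite{CT}, and the lower bound that we pair with it is~\cite[Theorem~2.1.5]{Nes}; bounds of this type are applied to gradient tracking in~\cite{Han,LL,SSPY}.

What we contribute is a combination of these devices that removes most of the work:
(i)~The push-sum transient cancels identically, so the perturbation terms of~\cite{QXKK,SSPY} never arise.
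(ii)~Agreement and tracking errors are bounded together, on each sample path, by the triangle inequality. No cross terms are expanded there, and no difference of successive iterates is estimated.
(iii)~The optimality gap is bounded with one identity, without the passage through the objective gap in~\cite{AY,Alg}.
(iv)~The gradient term cancels in the Lyapunov function. In~\cite[Lemma~3 and Theorem~1]{Alg}, it is instead bounded by the other errors and fed back, which costs a factor~$\sqrt\kappa$ in the step-size.
Section~\ref{sec_pf} sets up the problem, Section~\ref{sec_mr} states the results, and Section~\ref{sec_ca} deduces them from two recursions, which are derived in Appendix~\ref{App1}. Section~\ref{sec_conc} concludes. The only outside result that we invoke, beyond elementary inequalities, is the existence of the Perron vector.

\textbf{Basic Notation:} We write~$|\cdot|$ for the Euclidean norm. Local vectors~$\mb v^1,\dots,\mb v^n\in\R^p$ form the rows of an array~$\mb v\in\R^{n\times p}$, whose mean is the row~$\ol{\mb v}:=\frac1n\sum_i\mb v^i$. The column of~$n$ ones is~$\mb 1_n$. By the Perron-Frobenius theorem, an irreducible column stochastic matrix~$B$ has a unique positive vector~$\bpi$ with~$B\bpi=\bpi$ and~$\mb 1_n^\top\bpi=1$. Let~$\ol\pi$ and~$\ul\pi$ be its largest and smallest entries,~$h:=\ol\pi/\ul\pi$, and~$B^\infty:=\bpi\mb 1_n^\top$. We use the normalized norms
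\[
\|\mb v\|^2:=\frac1n\sum_i|\mb v^i|^2,\qquad \|\mb v\|_\bpi^2:=\frac{\ul\pi}{n}\sum_i\frac{|\mb v^i|^2}{\pi_i},
\]
which satisfy
\begin{equation}\label{norms}
\|\mb v\|_\bpi\le\|\mb v\|\le\sqrt h\,\|\mb v\|_\bpi,\qquad \|\mb 1_n\ol{\mb v}\|=|\ol{\mb v}|\le\|\mb v\|.
\end{equation}
Finally,~$\sigma_B$ is the operator norm of~$B-B^\infty$ with respect to~$\|\cdot\|_\bpi$. It depends neither on~$p$ nor on the normalization, so it equals the constant~$\sigma_B$ of~\cite{QXKK}.

\section{Problem Formulation}\label{sec_pf}
Node~$i$ holds a differentiable cost~$f_i:\R^p\to\R$, and the common goal is
\[
\mb P:\qquad\min_{\mb z\in\R^p}F(\mb z):=\frac1n\sum_{i=1}^nf_i(\mb z).
\]
Our setting is that of~\cite{QXKK}.

\begin{assump}\label{A1}
The graph is strongly connected. The weight matrix~$B=\{b_{ij}\}$ is column stochastic, with~$b_{ij}>0$ exactly when~$j=i$ or node~$j$ sends to node~$i$.
\end{assump}

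\begin{assump}\label{A2}
There are constants~$0<\mu\le\ell$ such that, for all~$i$ and all~$\mb a,\mb b\in\R^p$,
\[
\frac\mu2|\mb a-\mb b|^2\le D_i(\mb a,\mb b):=f_i(\mb a)-f_i(\mb b)-\langle\nabla f_i(\mb b),\mb a-\mb b\rangle\le\frac\ell2|\mb a-\mb b|^2.
\]
\end{assump}

\begin{assump}\label{A3}
At time~$k$, node~$i$ queries an oracle at~$\mb z_k^i$ and receives~$\nabla\wh f_i(\mb z_k^i)=\nabla f_i(\mb z_k^i)+\beps_k^i$. Given all oracle outputs before time~$k$, the errors~$\beps_k^1,\dots,\beps_k^n$ have mean zero, have mean square at most~$\sigma^2$, and are uncorrelated.
\end{assump}

We denote the minimizer of~$F$ by~$\mb z^*$ and put~$\kappa:=\ell/\mu$. The conditioning on the past and the absence of correlation are implicit in the oracle model of~\cite{QXKK}, whose Appendix~A uses them to bound the variance of the averaged gradient by~$\sigma^2/n$.

\subsection{\SA: Algorithm}
Let~$\nabla f(\mb z_k)$ and~$\nabla\wh f(\mb z_k)$ have the rows~$\nabla f_i(\mb z_k^i)$ and~$\nabla\wh f_i(\mb z_k^i)$. Starting from any~$\mb x_0=\mb z_0\in\R^{n\times p}$, with~$\mb y_0=\mb 1_n$ and~$\mb w_0=\nabla\wh f(\mb z_0)$, the algorithm with step-sizes~$\alpha_k>0$ is
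\begin{subequations}
\begin{align}
\mb x_{k+1}&=B\mb x_k-\alpha_k\mb w_k,\label{ax}\\
\mb y_{k+1}&=B\mb y_k,\\
\mb z_{k+1}^i&=\mb x_{k+1}^i/y_{k+1}^i,\qquad i=1,\dots,n,\\
\mb w_{k+1}&=B\mb w_k+\nabla\wh f(\mb z_{k+1})-\nabla\wh f(\mb z_k).\label{aw}
\end{align}
\end{subequations}
Here~$\mb z_k^i$ is the estimate of~$\mb z^*$ at node~$i$, the vector~$\mb y_k$ holds the push-sum weights, and~$\mb w_k$ is the gradient tracker.

\section{Main Results}\label{sec_mr}
As in~\cite{QXKK}, we measure progress by~$e_k:=\frac1n\sum_i\E|\mb z_k^i-\mb z^*|^2$ and put~$y_-:=\sup_{k,i}1/y_k^i$. We begin with standard facts about the weights (see~\cite{XSKK}), proved here for completeness.

\begin{lem}\label{lem1}
Under Assumption~\ref{A1},~$\|B\mb v\|_\bpi\le\|\mb v\|_\bpi$ for all~$\mb v$, and~$\|B\mb v\|_\bpi\le\sigma_B\|\mb v\|_\bpi$ if~$\ol{\mb v}=0$. Moreover,~$\sigma_B<1$ and~$1\le y_-\le h$.
\end{lem}
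\begin{proof}
By Cauchy-Schwarz,~$|\sum_jb_{ij}\mb v^j|^2\le\pi_i\sum_jb_{ij}|\mb v^j|^2/\pi_j$. Dividing by~$\pi_i$ and summing gives the first claim. Since~$b_{ii}>0$, equality forces~$\mb v^j/\pi_j=\mb v^i/\pi_i$ along every edge, and hence~$\mb v=0$ if~$\ol{\mb v}=0$. Thus the restriction of~$B$ to zero-mean arrays has norm less than one. This norm is~$\sigma_B$, because~$B-B^\infty=B(I_n-B^\infty)$ and~$I_n-B^\infty$ is the~$\|\cdot\|_\bpi$-orthogonal projection onto these arrays. Lastly,~$\mb y_0=\mb 1_n$ and~$\mb y_k=B^k\mb 1_n\ge B^k\bpi/\ol\pi\ge\mb 1_n/h$ entrywise.
\end{proof}

Let~$\nabla f^*$ be the array with rows~$\nabla f_i(\mb z^*)$, and define
\[
\lambda:=1-\sigma_B^2\in(0,1],\qquad\tau_0:=y_-^2h\ge1,\qquad\ol\alpha:=\frac{\lambda^2}{50\,\ell\sqrt{\tau_0}},\qquad M:=\frac{2000\,\tau_0}{\lambda^4}.
\]

\begin{theorem}\label{th1}
Under Assumptions~\ref{A1}--\ref{A3}, a constant step-size~$0<\alpha\le\ol\alpha$ gives, for every~$k\ge0$,
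\begin{equation}\label{main}
e_k\le55\left[(1-\alpha\mu)^kC_0+\frac{\alpha\sigma^2}{n\mu}+M\kappa\,\alpha^2\sigma^2\right],
\end{equation}
where~$C_0:=|\ol{\mb x}_0-\mb z^*|^2+\tau_0\big(\|\mb x_0-\mb 1_n\ol{\mb x}_0\|_\bpi+\frac{4\alpha}{\lambda}\|\nabla f^*\|_\bpi\big)^2$.
\end{theorem}

We have not optimized the numerical constants. Theorem~\ref{th1} contains the main theorem of~\cite{QXKK} together with its rate estimate. These are stated in terms of the directivity constant~$\tau:=y_-^6y^2h(1+\beta)$, where~$y:=\sup_{k,i}y_k^i$ and~$\beta:=\sqrt h\,|\mb 1_n-n\bpi|$.

\begin{cor}[Theorem~1 and Corollary~1 of~\cite{QXKK}]\label{c1}
Under Assumptions~\ref{A1}--\ref{A3}, if~$0<\alpha\le\frac{(1-\sigma_B^2)^2}{51\,\ell\sqrt{\kappa\tau}}$, then~$e_k$ approaches an error ball linearly at a rate~$\gamma\le1-\alpha\mu/3$, and
\begin{equation}\label{orig}
\limsup_{k\to\infty}e_k=\alpha\,\mc O\!\left(\frac{\sigma^2}{n\mu}\right)+\alpha^2\,\mc O\!\left(\frac{\ell^2\sigma^2}{\mu^2(1-\sigma_B^2)^4}\right).
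\end{equation}
\end{cor}

Appendix~\ref{App2} checks this and compares the factors hidden in~\eqref{orig}. The power~$\lambda^{-4}$ in~\eqref{main} is the same as in~\cite{QXKK}; better powers are known for doubly stochastic weights~\cite{PN,KLS,AY,Alg}. We turn to decaying step-sizes.

\begin{theorem}\label{th2}
Under Assumptions~\ref{A1}--\ref{A3}, let~$\alpha_k=\theta/(m+k)$ with~$\theta>1/\mu$ and any~$m>0$. Then, for every~$k\ge0$,
\[
\E\|\mb x_k-B^\infty\mb x_k\|_\bpi^2\le\frac{\mc O(1)}{(m+k)^2},\qquad
\E|\ol{\mb x}_k-\mb z^*|^2\le\frac{2\theta^2\sigma^2}{n(\theta\mu-1)(m+k)}+\frac{\mc O(1)}{(m+k)^{\theta\mu}},
\]
where~$\mc O(1)$ denotes constants independent of~$k$. Moreover,~$\limsup_{k\to\infty}k\,e_k\le\frac{2\theta^2\sigma^2}{n(\theta\mu-1)}$, a bound that does not involve the graph.
\end{theorem}

This contains Theorem~2 of~\cite{QXKK}, whose lower bounds on~$m$ are not needed.

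\section{Convergence Analysis}\label{sec_ca}
We measure the true and stochastic gradients from the gradients at the optimum, and change variables accordingly:
\[
\mb g_k:=\nabla f(\mb z_k)-\nabla f^*,\qquad\mb s_k:=\mb g_k+\beps_k,\qquad\mb d_k:=\mb x_k-\mb y_k\ol{\mb x}_k,\qquad\mb u_k:=\mb w_k-\mb s_k.
\]
The analysis involves three quantities:
\begin{enumerate}
\item[(i)] the network error,~$P_k:=\tau_0\,\E N_k^2$, where~$N_k:=\|\mb d_k\|_\bpi+\frac{4\alpha_k}{\lambda}\|\mb u_k\|_\bpi$;
\item[(ii)] the optimality gap,~$Q_k:=\E|\ol{\mb x}_k-\mb z^*|^2$;
\item[(iii)] the gradient term,~$G_k:=\E\|\mb g_k\|^2$, which needs no recursion of its own.
\end{enumerate}
Smoothness gives~$|\mb g_k^i|\le\ell|\mb z_k^i-\mb z^*|$, see~\eqref{coco}, so all second moments are finite by induction on~$k$. Since~$\mb z_k^i-\ol{\mb x}_k=\mb d_k^i/y_k^i$, it follows from~\eqref{norms} and the triangle inequality that
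\begin{equation}\label{static}
\E\|\mb z_k-\mb 1_n\ol{\mb x}_k\|^2\le P_k,\qquad\frac{G_k}{\ell^2}\le e_k\le\big(\sqrt{Q_k}+\sqrt{P_k}\big)^2\le5Q_k+\frac54P_k.
\end{equation}

Consider any~$k$ with~$\alpha_{k+1}\le\alpha_k\le\ol\alpha$. The bound~$\ol\alpha$ enters only through
\begin{equation}\label{step}
M\alpha_k^2\ell^2\le\frac45,\qquad\alpha_k\mu\le\alpha_k\ell\le\frac{\lambda}{50}.
\end{equation}
The two recursions, derived in Appendix~\ref{App1}, are
\begin{align}
P_{k+1}&\le\Big(1-\frac\lambda4\Big)P_k+\frac\lambda5M\alpha_k^2\,(G_k+\sigma^2),\label{P}\\
Q_{k+1}&\le(1-\alpha_k\mu)Q_k+\alpha_k\ell P_k-\frac{4\alpha_k}{5\ell}G_k+\frac{\alpha_k^2\sigma^2}{n}.\label{Q}
\end{align}
Add~$5\alpha_k\ell/\lambda$ times~\eqref{P} to~\eqref{Q}. The coefficient of~$G_k$ is~$\frac{\alpha_k}{\ell}(M\alpha_k^2\ell^2-\frac45)\le0$. The coefficient of~$P_k$ is~$\frac{5\alpha_k\ell}{\lambda}(1-\frac{\lambda}{20})$, and~$\frac\lambda{20}\ge\alpha_k\mu$. Hence~$V_k:=Q_k+\frac{5\alpha_k\ell}{\lambda}P_k$ satisfies
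\begin{equation}\label{V}
V_{k+1}\le(1-\alpha_k\mu)V_k+\alpha_k^2\sigma^2\Big(\frac1n+M\ell\alpha_k\Big).
\end{equation}
This controls~$Q_k$. To control~$P_k$ in turn, insert~$G_k\le\ell^2(5Q_k+\frac54P_k)$ into~\eqref{P} and use~\eqref{step}:
\begin{equation}\label{P2}
P_{k+1}\le\Big(1-\frac\lambda{20}\Big)P_k+\frac\lambda5M\alpha_k^2\,(5\ell^2Q_k+\sigma^2).
\end{equation}

\subsection{Proof of Theorem~\ref{th1}}
Let~$U_k$ be the bracket in~\eqref{main}. It satisfies~\eqref{V} with equality, and~$U_0\ge C_0=Q_0+P_0\ge V_0$. Therefore~$Q_k\le V_k\le U_k$ for all~$k$. By~\eqref{step}, the last term of~\eqref{P2} is then at most~$\frac\lambda5(4Q_k+M\alpha^2\sigma^2)\le\lambda U_k$. Now~$P_0\le U_0$, and if~$P_k\le40U_k$, then
\[
P_{k+1}\le(40-2\lambda+\lambda)U_k\le40(1-\alpha\mu)U_k\le40U_{k+1}.
\]
Thus~$P_k\le40U_k$ for all~$k$, and~\eqref{static} gives~$e_k\le5U_k+50U_k$.\hfill$\square$

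\subsection{Proof of Theorem~\ref{th2}}
We treat~\eqref{V} as in classical stochastic approximation~\cite{Chung}. Write~$t=m+k$,~$a=\theta\mu>1$, and~$b=\frac{2\theta^2\sigma^2}{n(a-1)}$. Fix~$K$ such that~$\alpha_K\le\ol\alpha$ and~$M\ell\alpha_K\le1/n$. For~$k\ge K$,~\eqref{V} gives~$V_{k+1}\le(1-\frac at)V_k+\frac{(a-1)b}{t^2}$. Since~$\frac1t-\frac1{t^2}\le\frac1{t+1}$, this implies
\[
V_{k+1}-\frac b{t+1}\le\Big(1-\frac at\Big)\Big(V_k-\frac bt\Big).
\]
Also,~$0\le1-\frac at\le(\frac t{t+1})^a$ by~\eqref{step} and Bernoulli's inequality. With~$C:=\max_{j\le K}(m+j)^aV_j$, induction yields~$Q_k\le V_k\le b/t+C/t^a$ for all~$k$, which is the second bound.

In particular,~$Q_k$ is bounded. By~\eqref{P2}, the sequence~$r_k:=t^2P_k$ satisfies~$r_{k+1}\le(1+\frac1t)^2(1-\frac\lambda{20})r_k+\mc O(1)$ for~$k\ge K$. The coefficient of~$r_k$ tends to~$1-\frac\lambda{20}<1$, so~$r_k$ is bounded. The first bound follows from
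\[
\mb x_k-B^\infty\mb x_k=\mb d_k+B^k(\mb 1_n-n\bpi)\ol{\mb x}_k,
\]
because~$\E\|\mb d_k\|_\bpi^2\le P_k=\mc O(t^{-2})$, while the last term has mean square~$\mc O(\sigma_B^{2k})$ by Lemma~\ref{lem1} and the boundedness of~$Q_k$. Finally,~$kP_k\to0$, so~\eqref{static} gives~$\limsup_kk\,e_k\le b$.\hfill$\square$

\section{Conclusions}\label{sec_conc}
Both convergence theorems for~\SA~follow from two scalar inequalities. When disagreement is measured against the current push-sum weights, the directed graph enters these inequalities only through~$\sigma_B$ and the norm-conversion factor~$\tau_0$. Keeping the gradient term in the three-point identity then makes the stability analysis a single addition, and it removes the factor~$\sqrt\kappa$ from the step-size restriction.

\begin{thebibliography}{99}
\bibitem{QXKK} M.~I. Qureshi, R.~Xin, S.~Kar, and U.~A. Khan, ``S-ADDOPT: Decentralized stochastic first-order optimization over directed graphs,'' arXiv:2005.07785, 2020; also in \emph{IEEE Control Systems Letters}, vol.~5. Numbering refers to the arXiv report.
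\bibitem{KDG} D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE FOCS}, 2003.
\bibitem{NO} A.~Nedi\'c and A.~Olshevsky, ``Stochastic gradient-push for strongly convex functions on time-varying directed graphs,'' \emph{IEEE Trans. Automatic Control}, vol.~61, 2016.
\bibitem{XXK} C.~Xi, R.~Xin, and U.~A. Khan, ``ADD-OPT: Accelerated distributed directed optimization,'' \emph{IEEE Trans. Automatic Control}, vol.~63, 2018.
\bibitem{NOS} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optimization}, vol.~27, 2017.
\bibitem{PN} S.~Pu and A.~Nedi\'c, ``Distributed stochastic gradient tracking methods,'' \emph{Mathematical Programming}, vol.~187, 2021.
\bibitem{XSKK} R.~Xin, A.~K. Sahu, U.~A. Khan, and S.~Kar, ``Distributed stochastic optimization with gradient tracking over strongly-connected networks,'' arXiv:1903.07266, 2019.
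\bibitem{KLS} A.~Koloskova, T.~Lin, and S.~U. Stich, ``An improved analysis of gradient tracking for decentralized machine learning,'' in \emph{Advances in Neural Information Processing Systems}, vol.~34, 2021.
\bibitem{AY} S.~A. Alghunaim and K.~Yuan, ``An enhanced gradient-tracking bound for distributed online stochastic convex optimization,'' \emph{Signal Processing}, vol.~217, 2024.
\bibitem{Alg} S.~A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.
\bibitem{SSPY} Z.~Song, L.~Shi, S.~Pu, and M.~Yan, ``Provably accelerated decentralized gradient method over unbalanced directed graphs,'' arXiv:2107.12065, 2021.
\bibitem{LHXY} L.~Liang, X.~Huang, R.~Xin, and K.~Yuan, ``Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm,'' arXiv:2312.04928, 2023.
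\bibitem{Han} S.~Han, ``Computational convergence analysis of distributed gradient tracking for smooth convex optimization using dissipativity theory,'' arXiv:1810.00257, 2018.
\bibitem{LL} H.~Li and Z.~Lin, ``Accelerated gradient tracking over time-varying graphs for decentralized optimization,'' arXiv:2104.02596, 2021.
\bibitem{CT} G.~Chen and M.~Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optimization}, vol.~3, 1993.
\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\bibitem{Chung} K.~L. Chung, ``On a stochastic approximation method,'' \emph{Annals of Mathematical Statistics}, vol.~25, 1954.
\end{thebibliography}

\appendices
\section{Developing the Two Recursions}\label{App1}
Throughout,~$\alpha$ stands for~$\alpha_k$.

\textbf{Step 1. Network error.}
By~\eqref{aw},~$\mb w_{k+1}=B\mb w_k+\mb s_{k+1}-\mb s_k$, that is,
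\[
\mb u_{k+1}=B\mb u_k+(B\mb s_k-\mb s_k).
\]
Multiplication by~$B$ preserves means, and~$\mb u_0=\nabla f^*$ has mean~$\nabla F(\mb z^*)=0$. Thus~$\ol{\mb u}_k=0$ for all~$k$. Likewise~$\mb y_k$ has mean one, so~$\ol{\mb d}_k=0$. Averaging~\eqref{ax} gives
\begin{equation}\label{mean}
\ol{\mb x}_{k+1}=\ol{\mb x}_k-\alpha\ol{\mb s}_k.
\end{equation}
Subtract~$\mb y_{k+1}$ times~\eqref{mean} from~\eqref{ax}. Since~$\mb y_{k+1}=B\mb y_k=B^{k+1}\mb 1_n$,
\[
\mb d_{k+1}=B\mb d_k-\alpha\mb u_k-\alpha(\mb s_k-B^{k+1}\mb 1_n\ol{\mb s}_k).
\]
By Lemma~\ref{lem1} and~\eqref{norms}, each of~$\mb s_k$,~$B\mb s_k$, and~$B^{k+1}\mb 1_n\ol{\mb s}_k$ has~$\bpi$-norm at most~$\|\mb s_k\|$. As~$\sigma_B=\sqrt{1-\lambda}\le1-\frac\lambda2$, the triangle inequality gives
\begin{align*}
\|\mb d_{k+1}\|_\bpi&\le\big(1-\tfrac\lambda2\big)\|\mb d_k\|_\bpi+\alpha\|\mb u_k\|_\bpi+2\alpha\|\mb s_k\|,\\
\|\mb u_{k+1}\|_\bpi&\le\big(1-\tfrac\lambda2\big)\|\mb u_k\|_\bpi+2\|\mb s_k\|.
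\end{align*}
Add~$4\alpha/\lambda$ times the second line to the first. Using~$\alpha_{k+1}\le\alpha$ and~$2+8/\lambda\le10/\lambda$, we get
\[
N_{k+1}\le\Big(1-\frac\lambda4\Big)N_k+\frac\lambda4\cdot\frac{40\alpha}{\lambda^2}\|\mb s_k\|.
\]
The right side is a convex combination, so~$N_{k+1}^2\le(1-\frac\lambda4)N_k^2+400\alpha^2\lambda^{-3}\|\mb s_k\|^2$. Multiply by~$\tau_0$ and take expectations. Assumption~\ref{A3} gives~$\E\|\mb s_k\|^2\le G_k+\sigma^2$, and~\eqref{P} follows.

\textbf{Step 2. Optimality gap.}
Fix~$i$ and~$\mb z\in\R^p$, and put~$\mb g=\nabla f_i(\mb z)-\nabla f_i(\mb z^*)$. Expanding the definition of~$D_i$ gives the three-point identity
\begin{equation}\label{three}
\langle\mb x-\mb z^*,\mb g\rangle=D_i(\mb x,\mb z^*)+D_i(\mb z^*,\mb z)-D_i(\mb x,\mb z),\qquad\mb x\in\R^p.
\end{equation}
At~$\mb x=\mb z^*+\mb g/\ell$, the left side is~$|\mb g|^2/\ell$, while~$D_i(\mb x,\mb z^*)\le|\mb g|^2/(2\ell)$ and~$D_i(\mb x,\mb z)\ge0$. Therefore
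\begin{equation}\label{coco}
\frac{|\mb g|^2}{2\ell}\le D_i(\mb z^*,\mb z)\le\frac\ell2|\mb z-\mb z^*|^2.
\end{equation}
Now take~$\mb x=\ol{\mb x}_k$ and~$\mb z=\mb z_k^i$ in~\eqref{three}. Bound the middle term by~\eqref{coco} and the other two by Assumption~\ref{A2}, and average over~$i$:
\[
2\langle\ol{\mb x}_k-\mb z^*,\ol{\mb g}_k\rangle\ge\mu|\ol{\mb x}_k-\mb z^*|^2+\frac1\ell\|\mb g_k\|^2-\ell\|\mb z_k-\mb 1_n\ol{\mb x}_k\|^2.
\]
Both~$\ol{\mb x}_k$ and~$\mb g_k$ are determined by the oracle outputs before time~$k$. Given these outputs,~$\ol{\beps}_k$ has mean zero and mean square at most~$\sigma^2/n$. Hence~\eqref{mean},~\eqref{norms}, and~\eqref{static} give
\begin{align*}
Q_{k+1}&\le Q_k-2\alpha\,\E\langle\ol{\mb x}_k-\mb z^*,\ol{\mb g}_k\rangle+\alpha^2G_k+\frac{\alpha^2\sigma^2}{n}\\
&\le(1-\alpha\mu)Q_k+\alpha\ell P_k-\frac\alpha\ell(1-\alpha\ell)G_k+\frac{\alpha^2\sigma^2}{n}.
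\end{align*}
Since~$1-\alpha\ell\ge4/5$ by~\eqref{step}, this proves~\eqref{Q}.\hfill$\square$

\section{Proof of Corollary~\ref{c1}}\label{App2}
We have~$y,y_-,\kappa\ge1$ and~$\beta\ge0$, so~$\kappa\tau\ge\tau_0$, and every step-size in Corollary~\ref{c1} is at most~$\ol\alpha$. Theorem~\ref{th1} gives the rate~$\gamma=1-\alpha\mu$, and~\eqref{orig} follows from~\eqref{main} because~$\kappa\le\ell^2/\mu^2$.\hfill$\square$

Up to absolute constants, the two~$\mc O(\cdot)$ terms in~\eqref{orig} hide the factors~$1$ and~$y_-^2h$ in our proof. In the proof in~\cite{QXKK}, they hide~$y_-^2y^2$ and~$y_-^4y^2h(1+\beta\sigma_B)$, which are at least as large.

\end{document}
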